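# AN ELEMENTARY PROOF OF THE ŁOJASIEWICZ INEQUALITY FOR NONSMOOTH SUBANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic and continuous on its closed domain, and let $a$ be a critical point. Bolte, Daniilidis, and Lewis proved that, for some $\theta<1$ and $C>0$, one has $|f(x)-f(a)|^\theta\le C\|x^*\|$ for all $x$ near $a$ and all limiting subgradients $x^*\in\partial f(x)$. We give a short proof that uses only the definition of a subanalytic set, elementary properties of power series, and the analytic implicit function theorem. The functions describing the graph of $f$ are turned into monomials times units along a single sequence, and one partial derivative then gives the inequality. The monomialization is proved in full. The corresponding theorem for lower semicontinuous convex subanalytic functions that attain their minimum follows as well.

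**Key words.** Łojasiewicz inequality, subanalytic function, limiting subdifferential, monomialization

**AMS subject classifications.** Primary, 26D10; Secondary, 32B20, 32S45, 49J52

## 1. Introduction.

If $f$ is real-analytic near a point $a\in\mathbb R^n$, a theorem of Łojasiewicz [13] provides $\theta\in(0,1)$ and $C>0$ such that

$$|f(x)-f(a)|^\theta\le C\,\|\nabla f(x)\|\qquad\text{for all }x\text{ near }a. \tag{1}$$

Bolte, Daniilidis, and Lewis extended (1), with limiting subgradients in place of the gradient, to subanalytic functions that are continuous on a closed domain [3, Theorem 3.1]. They also treated lower semicontinuous convex subanalytic functions having a minimizer [3, Theorem 3.3]. This note gives an elementary proof of both results (Corollaries 3.2 and 3.4).

The earlier proofs known to us rest on the structure theory of subanalytic sets. The one in [3] shows that the subdifferential is subanalytic, invokes a nonsmooth Sard theorem, and uses curve selection and Puiseux expansions twice. Bolte, Daniilidis, Lewis, and Shiota [4] take a Whitney stratification and apply Kurdyka's inequality [11] on each stratum. Kurdyka's method, which selects a curve of points where the gradient is nearly minimal on its level set, has also been adapted directly to nonsmooth problems; see [5, 9].

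The simplest proof we know is that of Lewis and Tian [12, section 4]. They stratify the function, select such a curve on each stratum, compare the resulting bounds by the monotonicity theorem, and obtain the exponent from a Puiseux expansion. Their argument is brief once these theorems are available, together with the o-minimality of the globally subanalytic sets, which includes Gabrielov's complement theorem.

The proof below uses none of those results. Nor does it assume (1) or resolution of singularities. Suppose that the inequality fails along a sequence. The graph of $f$ is locally the projection of a set described by the signs of finitely many analytic functions. We change variables so that these functions, and the height $f-f(a)$, become monomials times units. A nonzero variable can then be moved slightly without changing any sign, and hence without leaving the graph. Differentiating with respect to the smallest variable that occurs in the height gives a contradiction. The change of variables only has to reach a subsequence of the given points, so it can be constructed in about a page (Lemma 2.4).

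Several of these ideas are classical. Bierstone and Milman [2, section 2] and Feehan [6] deduce the analytic inequality (1) from resolution of singularities, and the estimate for a monomial times a unit appears in [6, Theorem 3]. Reducing sign conditions to signs of coordinates is the idea of Hironaka's rectilinearization [8]. Lemma 2.4 is a weak form of local resolution. Its proof follows the induction of Bierstone and Milman [1, section 4], with power substitutions as in Rolin, Speissegger, and Wilkie [15]; see [7] for another elementary algorithm. Following one sequence is analogous to following one valuation, as Zariski does [16]. Our contribution is to show that this weak form has a very short proof and yields the nonsmooth inequality directly. We claim no novelty for the inequality itself, and we do not treat Clarke subgradients [4] or general o-minimal structures [4, 12].

Section 2 contains the definitions and the monomialization lemma. The inequalities are proved in section 3, and section 4 records the standard consequence for subgradient trajectories.

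## 2. Preliminaries.

Throughout, signs take the three values $-,0,+$. Subsequences keep their original indices, and assertions about a sequence are meant for all large indices.

### 2.1. Subanalytic functions and subgradients.

We use the definitions of [3].

**Definition 2.1.** A set $B\subset\mathbb R^m$ is *semianalytic* if every point of $\mathbb R^m$ has a neighborhood on which membership in $B$ is determined by the signs of finitely many real-analytic functions. A set $S\subset\mathbb R^m$ is *subanalytic* if every point of $\mathbb R^m$ has a neighborhood $V$ such that $S\cap V$ is the projection of a bounded semianalytic subset of some $\mathbb R^m\times\mathbb R^p$. A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *subanalytic* if its graph

$$\operatorname{Gr}f=\{(x,f(x)):x\in\operatorname{dom}f\}$$

is subanalytic, where $\operatorname{dom}f$ is the set on which $f$ is finite.

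**Definition 2.2** (see [14, Definition 8.3]). Let $x\in\operatorname{dom}f$. The *Fréchet subdifferential* $\hat\partial f(x)$ consists of the vectors $x^*$ such that

$$f(x')\ge f(x)+\langle x^*,x'-x\rangle+o(\|x'-x\|)\qquad\text{as }x'\to x. \tag{2}$$

The *limiting subdifferential* $\partial f(x)$ consists of the limits of sequences $x_k^*\in\hat\partial f(x_k)$ with $(x_k,f(x_k))\to(x,f(x))$. Both sets are empty when $x\notin\operatorname{dom}f$. A point $x$ is *critical* if $0\in\partial f(x)$. We set

$$m_f(x)=\inf\{\|x^*\|:x^*\in\partial f(x)\},\qquad\inf\emptyset=+\infty.$$

### 2.2. Monomialization along a sequence.

Let $\mathcal O_m$ be the ring of real-analytic germs at $0\in\mathbb R^m$. It has no zero divisors, and its units are the germs that do not vanish at $0$. A germ is *normal* if it equals $u^\alpha\omega(u)$, where $u^\alpha=u_1^{\alpha_1}\cdots u_m^{\alpha_m}$ is a monomial and $\omega$ is a unit. We write $|\alpha|=\alpha_1+\dots+\alpha_m$ and denote the coordinate vectors by $e_j$.

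**Lemma 2.3.** (i) *If a product of germs is normal, then so is each factor.*

(ii) *If $g\in\mathcal O_m$ satisfies $|g(u)|\le C|u^\alpha|$ near $0$, then $u^\alpha$ divides $g$.*

*Proof.* In (i), write the product as $u^\alpha\omega$. Both statements are clear for $\alpha=0$. If $\alpha_j>0$, then one of the factors in (i), or the germ $g$ in (ii), vanishes identically on $\{u_j=0\}$. Its power series is therefore divisible by $u_j$. Cancel $u_j$ and use induction on $|\alpha|$; in (ii), the new bound extends to $\{u_j=0\}$ by continuity. $\square$

The only theorem we need is the analytic implicit function theorem [10, Chapter 2]: if $F(x,y)$ is analytic near the origin of $\mathbb R^{m-1}\times\mathbb R$, with $F(0,0)=0$ and $\partial_yF(0,0)\neq0$, then $F(x,\psi(x))=0$ for some $\psi\in\mathcal O_{m-1}$ with $\psi(0)=0$.

**Lemma 2.4.** *Let $h\in\mathcal O_m$ be nonzero, and let $z_k\to0$ in $\mathbb R^m$. There is an analytic map germ $\varphi:(\mathbb R^m,0)\to(\mathbb R^m,0)$ such that*

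(i) *along a subsequence, $z_k=\varphi(u_k)$ for some points $u_k\to0$;*

(ii) *$h\circ\varphi$ is normal.*

*Proof.* Call a substitution $\varphi$ *admissible* if it satisfies (i). Admissible substitutions can be composed, so at any stage we may replace $h$ and $(z_k)$ by $h\circ\varphi$ and $(u_k)$. We do so without changing notation.

We use induction on $m$, the case $m=0$ being trivial. Write $z=(x,y)\in\mathbb R^{m-1}\times\mathbb R$ and $z_k=(x_k,y_k)$. After a linear change of coordinates, $h(0,\cdot)$ is not identically zero. It thus suffices to treat all germs of the form

$$h(x,y)=b(x)\,g(x,y),$$

where $b\neq0$ and $g(0,\cdot)$ has finite order of vanishing $d$ at $0$. We do this by a second induction, on $d$.

*Step 1: removing the term of degree $d-1$.* If $d\ge1$, solve $\partial_y^{d-1}g(x,\psi(x))=0$ by the implicit function theorem and substitute $y+\psi(x)$ for $y$. This substitution is invertible, hence admissible. Expanding in $y$ now gives

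$$g(x,y)=\omega(x,y)\,y^d+\sum_{i=2}^d a_i(x)\,y^{d-i},\qquad\omega(0,0)\ne0. \tag{3}$$

For $d=0$, formula (3) holds from the start. If all the $a_i$ are zero, as happens when $d\le1$, we only have to make $b$ normal. The induction on $m$ does this by a substitution in $x$ alone. Assume from now on that some $a_i$ is nonzero.

*Step 2: preparing the coefficients.* Put $N=d!$ and $A=\sum_i a_i^{2N/i}$. The exponents are even, so $A\ne0$. Apply the induction on $m$ to $bA$ and $(x_k)$. By Lemma 2.3(i), this makes both $b$ and $A$ normal, say $A=x^\sigma\cdot(\text{unit})$.

Pass to a subsequence on which each coordinate of $x_k$ has constant sign, and substitute $\pm x_j^{2N}$ for each $x_j$ accordingly, taking $+$ for a zero coordinate. This is admissible. The form (3) persists, $b$ stays normal, and now $A=x^{2N\sigma}\cdot(\text{unit})$. From $a_i^{2N/i}\le A$ we get $|a_i|\le C|x^{i\sigma}|$, so Lemma 2.3(ii) gives

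$$a_i=x^{i\sigma}c_i,\qquad c_i\in\mathcal O_{m-1}.$$

Since $\sum_i c_i^{2N/i}=A/x^{2N\sigma}$ is a unit, some $c_i(0)$ is nonzero.

*Step 3: dividing $y$ by a monomial.* Consider the multi-indices $\beta\le\sigma$ (componentwise) for which $y_k=x_k^\beta w_k$ along some subsequence, with $(w_k)$ bounded. The index $\beta=0$ is one of them. Choose a maximal one, and pass to a corresponding subsequence on which $w_k\to\bar w$. We have $g(x,x^\beta w)=x^{d\beta}G(x,w)$, where

$$G(x,w)=\omega(x,x^\beta w)\,w^d+\sum_{i=2}^d x^{i(\sigma-\beta)}c_i(x)\,w^{d-i}. \tag{4}$$

Because $y_k\to0$, the function $x^\beta w$ vanishes at $(0,\bar w)$. Hence $G$ is analytic near $(0,\bar w)$, and the substitution $y=x^\beta(\bar w+w)$ is admissible. It turns $h$ into

$$b(x)\,x^{d\beta}\cdot G(x,\bar w+w).$$

If $G(0,\cdot)$ has order less than $d$ at $\bar w$, the induction on $d$ finishes the proof. There are three cases.

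- Suppose $\bar w\neq0$. Then $\beta\ne0$, so $G(0,w)$ equals $\omega(0,0)w^d$ plus a polynomial of degree at most $d-2$. Its derivative of order $d-1$ at $\bar w$ is $d!\,\omega(0,0)\,\bar w\ne0$, so the order has dropped.

- Suppose $\bar w=0$ and $\beta=\sigma$. Since some $c_i(0)\ne0$, formula (4) shows that the order has dropped again.

- Suppose $\bar w=0$ and $\beta_j<\sigma_j$ for some $j$. No bound $|w_k|\le C|x_{k,j}|$ can hold along a subsequence, since $\beta+e_j$ would then contradict the maximality of $\beta$. Thus $w_k\neq0$ and $x_{k,j}/w_k\to0$, so substituting $x_jw$ for $x_j$ is admissible. This makes every term of the sum in (4) divisible by $x_jw^d$, and so $G$ becomes $w^d$ times a unit. The factor $b(x)x^{d\beta}$ stays normal. Hence $h$ is now normal. $\square$

## 3. Main results.

### 3.1. The inequality for subanalytic functions.

We first localize in the value of $f$ as well as in $x$. In this form the inequality needs no continuity assumption.

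**Theorem 3.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic, let $K\subset\mathbb R^n$ be bounded, and let $\ell\in\mathbb R$. There exist $\theta\in(0,1)$ and $\varepsilon>0$ such that*

$$|f(x)-\ell|^\theta\le\|x^*\|\qquad\text{whenever }x\in K,\quad|f(x)-\ell|<\varepsilon,\quad x^*\in\partial f(x). \tag{5}$$

*Proof.* Enlarge $K$ to an open ball. It is then enough to prove (5) for Fréchet subgradients, since the inequality passes to the limits that define $\partial f$. If no pair $(\theta,\varepsilon)$ works, then for each $k\geq2$ there are $x_k\in K$ and $x_k^*\in\hat\partial f(x_k)$ such that $t_k:=f(x_k)-\ell$ satisfies

$$0<|t_k|<1/k,\qquad\|x_k^*\|<|t_k|^{1-1/k}. \tag{6}$$

We may assume that $x_k$ converges to a point $\bar x$.

*Step 1: changing variables.* Near $(\bar x,\ell)$, the graph of $f$ is the projection of a bounded semianalytic set $B$ with coordinates $(x,t,y)$. Choose $z_k=(x_k,f(x_k),y_k)\in B$ and pass to a subsequence with $z_k\to\bar z$. Near $\bar z$, membership in $B$ is determined by the signs of analytic functions $g_1,\dots,g_q$. We discard those that vanish identically near $\bar z$.

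Apply Lemma 2.4, with $\bar z$ as origin, to $(t-\ell)\,g_1\cdots g_q$. We obtain an analytic map $\varphi=(X,\ell+T,Y)$ and points $u_k\to0$ with $\varphi(u_k)=z_k$. By Lemma 2.3(i), all the $g_i\circ\varphi$ are normal, and so is

$$T(u)=u^\alpha\omega(u).$$

Here $r:=|\alpha|\ge1$, because $T(0)=0$.

Among the indices $j$ with $\alpha_j>0$, choose one for which $|u_{k,j}|$ is smallest. Along a subsequence, $j$ does not depend on $k$. Since $T(u_k)=t_k\ne0$,

$$0<|u_{k,j}|\le|u_k^\alpha|^{1/r}=O(|t_k|^{1/r}). \tag{7}$$

*Step 2: moving inside the graph.* On a small ball around $0$, the sign of each $g_i\circ\varphi$ depends only on the signs of the coordinates. Fix a large $k$. As $u_{k,j}\neq0$, the coordinates of $u_k+se_j$ have the same signs as those of $u_k$ when $|s|$ is small. Therefore $\varphi(u_k+se_j)\in B$, and so

$$f\big(X(u_k+se_j)\big)=\ell+T(u_k+se_j).$$

Inserting this in (2) gives $s\,\partial_jT(u_k)\ge s\,\langle x_k^*,\partial_jX(u_k)\rangle+o(s)$. Both signs of $s$ are allowed, whence

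$$\partial_jT(u_k)=\langle x_k^*,\partial_jX(u_k)\rangle. \tag{8}$$

*Step 3: differentiating the monomial.* We have

$$u_j\,\partial_jT=\Big(\alpha_j+\frac{u_j\,\partial_j\omega}{\omega}\Big)\,T,$$

and the factor in parentheses tends to $\alpha_j\ge1$ as $u\to0$. Also, $\partial_jX$ is bounded near $0$. Using (7), (8), and then (6), we find a constant $C$ such that

$$|t_k|\le2\,|u_{k,j}|\,|\partial_jT(u_k)|\le C\,|t_k|^{1/r}\,\|x_k^*\|\le C\,|t_k|^{1+1/r-1/k}.$$

For large $k$ this gives $1\le C|t_k|^{1/(2r)}$, which contradicts $t_k\to0$. $\square$

In the two corollaries below we follow the conventions $0/0=\infty/\infty=0$ of [3]. The first contains [3, Theorem 3.1], where it is assumed in addition that $\operatorname{dom}f$ is closed, that $f$ is continuous on all of it, and that $a$ is critical.

**Corollary 3.2.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic, and suppose that $f|_{\operatorname{dom}f}$ is continuous at $a\in\operatorname{dom}f$. Then, for some $\theta\in(0,1)$, the quotient*

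$$\frac{|f-f(a)|^\theta}{m_f}$$

*is bounded on a neighborhood of $a$.*

*Proof.* Apply Theorem 3.1 with $\ell=f(a)$ and with $K$ a ball centered at $a$. Every $x\in\operatorname{dom}f$ close enough to $a$ satisfies $|f(x)-f(a)|<\varepsilon$, so the quotient is at most $1$ there. Outside $\operatorname{dom}f$ it is $0$. $\square$

*Remark* 3.3. The Sard-type statement used as an input in [3, equation (6)] is a consequence of Theorem 3.1. Indeed, by (5), the values of a subanalytic function $f$ at its critical points in a bounded set accumulate at no $\ell\in\mathbb R$. Thus $f$ has at most countably many critical values. If $f|_{\operatorname{dom}f}$ is continuous, it is therefore constant on each connected set of critical points.

### 3.2. The inequality for convex subanalytic functions.

For a proper lower semicontinuous convex function, every $x^*\in\partial f(x)$ satisfies

$$f(x')\ge f(x)+\langle x^*,x'-x\rangle\qquad\text{for all }x'\in\mathbb R^n; \tag{9}$$

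see [14, Proposition 8.12]. In particular, critical points are minimizers. Inequality (9) takes care of the values of $f$ not covered by (5), and we recover [3, Theorem 3.3].

**Corollary 3.4.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, convex, and subanalytic, and suppose that it has a critical point. For each bounded set $K$ there is $\theta\in(0,1)$ such that $(f-\min f)^\theta/m_f$ is bounded on $K$.*

*Proof.* Let $a$ be a minimizer, and choose $R>0$ with $\|x-a\|\le R$ on $K$. Take $\theta$ and $\varepsilon$ from Theorem 3.1 with $\ell=\min f$. Let $x\in K$, $x^*\in\partial f(x)$, and $\rho=f(x)-\min f$. If $\rho<\varepsilon$, then $\rho^\theta\le\|x^*\|$. If $\rho\ge\varepsilon$, then (9) with $x'=a$ gives

$$\rho^\theta\le\varepsilon^{\theta-1}\rho\le\varepsilon^{\theta-1}R\,\|x^*\|.$$

Where $\partial f(x)$ is empty, the quotient is $0$. $\square$

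## 4. Application to dynamical systems.

We finish with Łojasiewicz's classical length estimate. Since (5) is uniform on bounded sets, it applies to the whole tail of a bounded trajectory at once.

**Corollary 4.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be subanalytic and bounded below. Let $x:[0,+\infty)\to\operatorname{dom}f$ be a bounded curve such that $x$ and $f\circ x$ are locally absolutely continuous and, for almost every $t$,*

$$-\dot x(t)\in\partial f(x(t)),\qquad(f\circ x)'(t)=-\|\dot x(t)\|^2. \tag{10}$$

*Then $x$ has finite length, and hence converges as $t\to+\infty$.*

*Proof.* The function $f\circ x$ is nonincreasing and has a finite limit $\ell$. Put $\rho=f\circ x-\ell$. If $\rho$ reaches $0$, then (10) shows that $x$ is constant from then on. Otherwise, apply Theorem 3.1 with $K$ the image of $x$, and choose $t_0$ with $\rho(t_0)<\varepsilon$. Almost everywhere on $[t_0,+\infty)$,

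$$-(\rho^{1-\theta})'=(1-\theta)\,\rho^{-\theta}\,\|\dot x\|^2\ge(1-\theta)\,\|\dot x\|.$$

Integration gives $\int_{t_0}^{+\infty}\|\dot x(t)\|\,dt\le\rho(t_0)^{1-\theta}/(1-\theta)$. $\square$

*Remark* 4.2. Suppose that $f$ is bounded below and is either lower semicontinuous convex or finite and lower-$C^2$. For its subgradient trajectories, the absolute continuity of $f\circ x$ and the energy identity in (10) hold automatically; see [3, section 4]. Corollary 4.1 thus contains the finite-length assertion of [3, Theorem 4.5].
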